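# The Cryptographic Cost of Local Pan-Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Local pan-privacy, introduced by Feldman, McMillan, Rothblum and Talwar, asks that a telemetry client hide its history from an intruder who reads its memory after every event. We show that the cryptography this requires depends on the amount of memory. With polynomial memory, an efficiently computable statistic of superlogarithmic approximate degree can be estimated if and only if public-key encryption exists. To count the devices that saw an event in $T$ steps, plain public-key encryption suffices with $T^{1+\gamma}$ bits of memory, for any $\gamma>0$. In contrast, any protocol with $T/\mathrm{polylog}\,T$ bits implies lossy encryption, and hence oblivious transfer and hard problems in SZK. Such a protocol has no fully black-box construction from public-key encryption, or even from indistinguishability obfuscation. The same proof shows that *computationally* rerandomizable encryption with short ciphertexts implies *statistically* lossy encryption.

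## 1 Introduction

Federated telemetry systems keep a summary of each device's activity on the device and later report it under differential privacy. On a shared device, the summary is itself sensitive. Feldman, McMillan, Rothblum and Talwar [FMRT25] proposed *local pan-privacy* to address this. Each of $n$ devices reads a stream $x^{(i)}\in\{0,1\}^T$ and then sends one message. The server estimates $\sum_i f(x^{(i)})$, and the entire sequence of a device's memory states must be $\varepsilon$-differentially private. The basic task, CountNonZero, has $f=\mathrm{OR}$.

Feldman et al. showed that information-theoretic privacy costs accuracy, while computational privacy does not: a device can hold one ciphertext and rerandomize it at every step. They also showed that a CountNonZero protocol with $\varepsilon=0$ implies public-key encryption (PKE). For $\varepsilon>0$, their reduction takes time exponential in the memory and leaves the adversary an advantage of about $\varepsilon/\sqrt T$.

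Deployed systems already use PKE for messages in transit. Does protecting the device require anything more? The results of [FMRT25] leave this open. Their notion of rerandomization does not bound the ciphertext length, and any PKE scheme satisfies it by encrypting the ciphertext again. What makes their protocol attractive is its short state. Our main result is that a short state requires a stronger kind of cryptography.

In the informal statements, $T$ is polynomially related to the security parameter, $n\le\mathrm{poly}(T)$, and $\varepsilon\ge0$ is any constant. "Accurate" means expected error at most $0.3n$.

**Theorem 1.1** (Informal version of Theorems 4.1 and 6.1). *There is a constant $c>0$ such that any accurate, computationally $\varepsilon$-locally pan-private protocol for CountNonZero with at most*
$$c\,\frac{T\log T}{\log^6(2n)}$$
*bits of memory implies lossy encryption. On the other hand, plain PKE gives a protocol with $T^{1+\gamma}$ bits for every $\gamma>0$. Exponentially secure PKE gives one with $T\cdot\omega(\log T)$ bits.*

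A protocol with error $O(\sqrt n)$ is already accurate at a constant $n$. For such protocols the threshold is therefore $T\log T$, up to an arbitrarily slowly growing factor. The implication holds for general $f$, with its sensitivity in place of $T$.

Lossy encryption implies oblivious transfer, which has no black-box construction from PKE [GKM+00]. It also implies hard problems in SZK, which have no fully black-box construction even from indistinguishability obfuscation and one-way functions [BDV17]. Both barriers thus apply to locally pan-private counting with a short state.

Without a memory bound, we show that PKE is exactly the right assumption, for every $\varepsilon$ and for a large class of statistics.

**Theorem 1.2** (Informal version of Theorems 4.2 and 5.1). *Let $f$ be efficiently computable, with approximate degree $\omega(\log T)$. An accurate, computationally $\varepsilon$-locally pan-private protocol for $f$ exists if and only if PKE exists.*

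For general $f$ this equivalence is between non-uniform schemes. Some condition on $f$ is needed, since for $\varepsilon>0$ a statistic of approximate degree $d$ can be estimated from $T^{O(d)}$ devices without cryptography.

Our proof also has a consequence outside differential privacy.

**Theorem 1.3** (Informal version of Corollary 6.4). *Suppose that ciphertexts of a PKE scheme can be rerandomized repeatedly without growing, and that rerandomization is computationally unlinkable. Then statistically lossy encryption exists.*

At a high level, a short state must forget. On the all-zero stream, the last state carries little information about the coins of a typical step, so it looks nearly the same whether we restart just before that step or just after it. If the step recorded an event, the two restarts lead to states that the server can tell apart. The intruder cannot tell which case holds. A pair of consecutive states is thus a public key with a lossy mode and an injective mode.

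The difficulty is that one device may give the server an advantage of only $1/\mathrm{poly}(n)$. This can be far smaller than both the intruder's advantage and the error in forgetting. We prove a dichotomy to overcome this. Either the server's acceptance probability is close to a polynomial of degree $O(\log n)$ in the stream, or one can efficiently find a state from which the key holder distinguishes two continuations almost perfectly. Such states may be rare, but we show that privacy still holds at them.

### 1.1 Related Work

Pan-privacy is due to Dwork et al. [DNP+10]. Amin, Joseph and Mao [AJM20] related repeated intrusions to sequentially interactive local privacy. Haitner et al. [HMST22] derived key agreement from accurate two-party private inner product. Epasto, Lyu and Manurangsi [ELM26] proved memory lower bounds for differential privacy in the central model.

Lossy encryption appears in [PVW08, BHY09]. Hemenway et al. [HLOV11] obtained it from *statistically* rerandomizable encryption. Theorem 1.3 removes the statistical requirement.

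The idea that compression forces statistical hiding underlies work on homomorphic encryption [Rot11, BL13] and on lossy reductions [Dru15, BBD+20, FGMR25]. The arguments for homomorphic encryption use an operation that merges many ciphertexts. Here the only operation updates a single state. We credit other tools where we use them.

**Organization.** Section 2 gives definitions, and Section 3 proves the dichotomy. Section 4 gives protocols from plain PKE. Sections 5 and 6 prove that PKE and lossy encryption are needed, and Section 7 lists open problems. The appendices prove two auxiliary lemmas.

## 2 Definitions and Preliminaries

The security parameter is $\lambda$, and $n,T\le\mathrm{poly}(\lambda)$. Statements hold for all large $\lambda$. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(\lambda)$. We write $\log$ for $\log_2$, and $e_t$ for the stream whose only $1$ is at time $t$.

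**Definition 2.1** ([MPRV09]). Random variables $Y,Y'$ are *computationally $\varepsilon$-indistinguishable* if every efficient $A$ satisfies
$$\Pr[A(Y)=1]\le e^\varepsilon\Pr[A(Y')=1]+\mathrm{negl}(\lambda),$$
and likewise with $Y,Y'$ exchanged.

The same inequality then holds for expectations of efficient, nonnegative, polynomially bounded statistics. Applying it to $A$ and to $1-A$ bounds the distinguishing advantage by $\tanh(\varepsilon/2)+\mathrm{negl}(\lambda)$.

**Definition 2.2** (following [FMRT25]). A *protocol* consists of the following efficient algorithms.

- $\mathsf{Init}$ outputs a server key and, for each device $i$, read-only data $p$ (which includes $i$) and a state $s_0$. These may be arbitrarily correlated.
- At time $t$, the device sets $s_t=\mathsf{State}_t(x_t;p,s_{t-1})$, using fresh coins that it does not keep.
- The device sends $\mathsf{Out}(p,s_T)$, and the server computes an estimate from its key and the $n$ messages.

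The protocol is *accurate* for $f$ if its expected error is at most $0.3n$ on all inputs. It has *memory* $S$ if $s_1,\dots,s_T\in\{0,1\}^S$. A device's *view* is $(p,s_0,\dots,s_T)$. The protocol is *computationally $\varepsilon$-locally pan-private*, or *$\varepsilon$-private* for short, if each device's views on any two streams are computationally $\varepsilon$-indistinguishable.

**Remark 2.3.** (a) Our lower bounds assume no privacy against the server, so they also cover the two-server model. (b) They do not count $p$ as memory. (c) Our constructions use non-uniform advice only for samples from the distributions of Fact 2.7 and for a most sensitive input of $f$. For CountNonZero those distributions can be taken symmetric and found by linear programming. The samples can then be drawn during key generation.

It is convenient to work with one device at a time.

**Definition 2.4.** A *keyed process* consists of an efficient sampler for a *setup* $(k,p,s_0)$ and efficient transitions $\mathsf{State}_t(\cdot\,;p,\cdot)$. Views and privacy are defined as above, so they exclude $k$. A *test* is an efficient bit-valued function of $(k,p,s_T)$.

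A *checkpoint* is a tuple $(k,p,j,s_j)$. Its *continuation on $x$* is the sequence $(s_j,\dots,s_T)$ obtained by feeding it $x_{j+1},\dots,x_T$ with fresh coins. A *random checkpoint* comes from a fresh setup, a uniform stream and a uniform $j\in\{0,\dots,T-1\}$.

The *device process* of a protocol follows a uniformly random device, with $k$ the entire output of $\mathsf{Init}$. It is $\varepsilon$-private if the protocol is.

**Lemma 2.5.** *Suppose a protocol is accurate for $f$, and distributions $\nu_0,\nu_1$ on streams satisfy $\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f\ge2/3$. Then the device process has a test whose acceptance probability under $\nu_1$ exceeds that under $\nu_0$ by at least $1/(15n)$. The test uses $s_T$ only through the device's message.*

*Proof.* Clip the estimate to $[0,n]$ and accept with probability equal to the estimate divided by $n$. Switching all devices from $\nu_0$ to $\nu_1$ raises this probability by at least $2/3-0.6=1/15$. The test for device $i$ simulates the earlier devices on $\nu_1$ and the later ones on $\nu_0$. The gaps telescope over $i$. Finally, fix the simulated streams by averaging. ∎

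**Definition 2.6.** A *two-mode scheme* encrypts a bit under a public key generated in either *injective* or *lossy* mode. It has three parameters.

- Its *error* is the maximum, over the two plaintexts, of the probability of wrong decryption under a random injective key.
- Its *leakage* is the expectation of $\mathrm{TV}(\mathsf{Enc}(0),\mathsf{Enc}(1))$ over a lossy key.
- Its *key advantage* bounds the advantage of efficient adversaries in distinguishing the two kinds of public key.

It is a *lossy encryption scheme* if all three are negligible.

Lossy encryption gives semi-honest oblivious transfer: the receiver sends one key of each mode. It also makes SZK hard on average, since the two encryption circuits form an instance of Statistical Difference [SV03].

For $f:\{0,1\}^T\to[0,1]$, the *approximate degree* $\widetilde{\deg}(f)$ is the least degree of a polynomial within $1/3$ of $f$ on the cube. Two distributions *agree to degree $d$* if every polynomial of degree at most $d$ has the same expectation under both. We use three known results.

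**Fact 2.7** (linear programming duality; see [BT22]). *If $\widetilde{\deg}(f)>d$, there are distributions $\mu_0,\mu_1$ that agree to degree $d$ and satisfy $\mathbb E_{\mu_1}f-\mathbb E_{\mu_0}f>2/3$.*

**Fact 2.8** ([NS94]). *If $\varphi:\{0,1\}^w\to[0,1]$ has $\varphi(0^w)=0$ and $\varphi(e_l)=1$ for all $l$, then $\widetilde{\deg}(\varphi)=\Omega(\sqrt w)$.*

The symmetrization proof in [NS94] uses only these values and boundedness, so it applies to real-valued $\varphi$.

**Fact 2.9** ([HR05]). *Let $\alpha,\beta\in(0,1)$ be constants with $\alpha^2>\beta$. Suppose a public-key scheme decrypts a uniform bit correctly with probability at least $(1+\alpha)/2$, and no efficient adversary guesses the bit with probability above $(1+\beta)/2$. Then PKE exists.*

## 3 A Lower Bound on What the Key Reveals

In this section we show that any noticeable high-degree signal can be turned into a nearly perfect one by starting from a suitable checkpoint. No privacy is assumed.

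**Theorem 3.1.** *For every $\gamma\in(0,1/4)$ there is a constant $C_\gamma$ such that the following holds. Let $F(x)$ be the acceptance probability of a test for a keyed process on stream $x$. Suppose $\mu_0,\mu_1$ agree to degree $d$, and*
$$\mathbb E_{\mu_1}F-\mathbb E_{\mu_0}F\ge\eta\ge1/\mathrm{poly}(\lambda),\qquad d\ge C_\gamma\log(2/\eta).$$
*Then there are a stream $x$ and an efficient algorithm $B$ such that a random checkpoint has the following property with probability at least $1/\mathrm{poly}(\lambda)$. Given the checkpoint, $B$ accepts its continuation on $x$ with probability at least $1-\gamma$, and its continuation on a uniform stream with probability at most $\gamma$.*

Such a checkpoint is easy to find. Draw polynomially many random checkpoints, and estimate the two errors of $B$ at each to within $\gamma/4$ using fresh continuations. Return the first whose estimates are at most $3\gamma/2$, or the first one drawn if none qualifies. Except with negligible probability, both errors at the result are at most $2\gamma$. We call this the *checkpoint search*.

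To prove the theorem, we model the process by one in which each input bit leaks through a single explicit likelihood ratio. For the rest of this section, input bits are written as $\pm1$. Let $\mu=(\mu_0+\mu_1)/2$. Algorithms may draw samples from $\mu$, which we fix at the end. For a given setup, let $W^x_t(s)$ be the probability that the test accepts when the process continues on $x$ from state $s$ at time $t$.

**Lemma 3.2.** *Let $\xi\ge1/\mathrm{poly}(\lambda)$. Fix $(k,p,t,s_{t-1})$, let $b$ be a uniform sign, and let $s=\mathsf{State}_t(b;p,s_{t-1})$. One can efficiently sample a randomized classifier $h$ with the following properties, where $a_h(c)=\mathbb E[b\mid h(s)=c]$.*

1. *On every state, $h$ outputs each of its labels with probability at least $1/\mathrm{poly}(\lambda)$.*
2. $\mathbb E_{h,\;x\sim\mu}\Big[\big(\mathbb E[(b-a_h(h(s)))\,W^x_t(s)]\big)^2\Big]\le\xi^2.$

This is a form of calibrated multiaccuracy [HKRR18, GHK+23]. Appendix A gives a proof.

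**The experiment.** Run the process on uniform signs $b_1,\dots,b_T$. At each time $t$, sample $h_t$ from Lemma 3.2 at the current state $s_{t-1}$, with fresh coins, and set $a_t=a_{h_t}(h_t(s_t))\in[-1,1]$. Let $\mathcal F_t$ record everything up to this point. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$ and $h_t$. Then $\mathbb E_{t-1}a_t=0$. Put $v_t=\mathbb E_{t-1}a_t^2\le1$.

For a stream $x$, define
$$L_{j,t}=\prod_{j<u\le t}(1+a_ux_u),\qquad L_t=L_{0,t}.$$
This is a positive martingale with mean $1$. Let $Q_x$ be the experiment reweighted by $L_T$. Expectations below refer to the unweighted experiment unless we say otherwise.

Put $\gamma_0=\gamma/5$ and $\kappa=\gamma_0^{3/2}/e$. Call a checkpoint *revealing for $x$* if
$$\mathbb E\big[\sqrt{L_{j,T}}\;\big|\;k,p,s_j\big]\le\kappa.$$

**Lemma 3.3.** *There is an efficient $B$, given $x$, whose two errors sum to at most $\gamma/2$ at every checkpoint that is revealing for $x$.*

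*Proof.* Given a continuation, $B$ samples the classifiers $h_t$ and computes the labels $c_t=h_t(s_t)$. By Bayes' rule,
$$1+a_tx_t=\frac{\Pr[h_t(s)=c_t\mid b=x_t]}{\Pr[h_t(s)=c_t]}.$$
Both probabilities are at least $1/\mathrm{poly}(\lambda)$. By sampling, $B$ can therefore estimate $L_{j,T}$ within a factor $e$, except with negligible probability. It accepts if the estimate is at least $\gamma_0/e$.

On a continuation on $x$, the label $c_t$ is drawn from the numerator, so $1/L_{j,T}$ has mean $1$. Hence $L_{j,T}<\gamma_0$ with probability at most $\gamma_0$. On a uniform continuation, Markov's inequality shows that $L_{j,T}\ge\gamma_0/e^2$ with probability at most $e\kappa/\sqrt{\gamma_0}=\gamma_0$. ∎

Put $K=12\ln(2/\kappa)$ and $q=\kappa^2/4$.

**Lemma 3.4.** *From a checkpoint at time $j$ that is not revealing for $x$, the event $G=\{\sum_{t>j}v_t\le K\}$ has conditional $Q_x$-probability at least $q$.*

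*Proof.* On $[-1,1]$ we have $\sqrt{1+u}\le1+u/2-u^2/12$. Thus $\mathbb E_{t-1}\sqrt{1+a_tx_t}\le e^{-v_t/12}$. Conditioned on the checkpoint,
$$\mathbb E\Big[\sqrt{L_{j,T}}\,\exp\Big(\sum_{t>j}v_t/12\Big)\Big]\le1.$$
So the complement of $G$ contributes at most $e^{-K/12}=\kappa/2$ to $\mathbb E\sqrt{L_{j,T}}$. It follows that
$$\kappa/2\le\mathbb E\big[\sqrt{L_{j,T}}\,\mathbf 1_G\big]\le\sqrt{\mathbb E[L_{j,T}\mathbf 1_G]}=\sqrt{Q_x(G)}.\qquad∎$$

*Proof of Theorem 3.1.* Set
$$r=\lceil q^{-1}\ln(8/\eta)\rceil,\qquad V=r(K+1),\qquad\Lambda=e^{(V+1)/2},\qquad\xi=\frac{\eta}{8T\Lambda}.$$
Then $\Lambda=(2/\eta)^{O_\gamma(1)}$. Let $\mathcal O$ be the event $\sum_{t\le T}v_t>V$. Let $\tau$ be the first time the partial sum exceeds $V$, or $T$ if it never does. Neither depends on $x$. Let $\rho$ be the probability, over $x\sim\mu$ and the experiment, that some checkpoint of the run is revealing for $x$. We show that $\rho$ is noticeable.

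For complex $z$, let $L_t(z)=\prod_{u\le t}(1+za_ux_u)$. Since $\mathbb E_{t-1}|1+za_tx_t|^2=1+|z|^2v_t$, the process $|L_t(z)|^2/\prod_{u\le t}(1+|z|^2v_u)$ is a martingale. As $\sum_{u\le\tau}v_u\le V+1$,
$$\mathbb E|L_{t\wedge\tau}(z)|^2\le\Lambda^{2|z|^2}.\tag{1}$$

*Step 1: the model tracks $F$.* We have $F(x)=\mathbb E\,W_0^x(s_0)$ and $W^x_{t-1}(s_{t-1})=\mathbb E_{t-1}[(1+b_tx_t)W^x_t(s_t)]$. Telescoping gives
$$\mathbb E[L_\tau W^x_\tau(s_\tau)]-F(x)=\sum_{t=1}^Tx_t\,\mathbb E\Big[\mathbf 1_{\tau\ge t}\,L_{t-1}\;\mathbb E_{t-1}\big[(a_t-b_t)W^x_t(s_t)\big]\Big].$$
By Cauchy–Schwarz, (1) and Lemma 3.2, each term has absolute value at most $\Lambda\xi$ on average over $x\sim\mu$.

Define $P(x)=\mathbb E[L_\tau\mathbf 1_{\mathcal O^c}W_T(s_T)]$, noting that $W_T$ does not depend on $x$. Outside $\mathcal O$ we have $\tau=T$. Also $\mathcal O\in\mathcal F_\tau$, so $\mathbb E[L_\tau\mathbf 1_{\mathcal O}]=Q_x(\mathcal O)$. Therefore
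$$\mathbb E_\mu|F-P|\le T\Lambda\xi+\mathbb E_\mu Q_x(\mathcal O).\tag{2}$$

*Step 2: $P$ is close to a polynomial of degree $d$.* The coefficient of $z^i$ in $L_\tau(z)$ is a homogeneous polynomial of degree $i$ in $x$. By Cauchy's formula on $|z|=2$ and (1), its expected absolute value is at most $2^{-i}\Lambda^4$. Dropping the terms with $i>d$ from $P$ gives a polynomial $P_d$ of degree at most $d$ with
$$|P(x)-P_d(x)|\le2^{-d}\Lambda^4\quad\text{for all }x.\tag{3}$$

*Step 3: $\mathcal O$ is unlikely.* Divide time into epochs, ending an epoch as soon as its $v_t$ sum to more than $K$. A complete epoch has sum at most $K+1$. So on $\mathcal O$, at least $r$ epochs are complete by time $\tau$.

Under $Q_x$, given the past, an epoch that starts at a non-revealing checkpoint is completed with probability at most $1-q$, by Lemma 3.4. By Cauchy–Schwarz and (1), the $Q_x$-probability of meeting a revealing checkpoint by time $\tau$ is at most $\Lambda\sqrt\rho$ on average over $x$. Hence
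$$\mathbb E_\mu Q_x(\mathcal O)\le(1-q)^r+\Lambda\sqrt\rho.\tag{4}$$

*Step 4: conclusion.* The polynomial $P_d$ has the same mean under $\mu_0$ and $\mu_1$. By (2), (3) and (4),
$$\eta/2\le\mathbb E_\mu|F-P_d|\le T\Lambda\xi+(1-q)^r+2^{-d}\Lambda^4+\Lambda\sqrt\rho.$$
For large enough $C_\gamma$, each of the first three terms is at most $\eta/8$. Thus $\rho\ge(\eta/8\Lambda)^2$.

A checkpoint at time $T$ is never revealing, so a random checkpoint is revealing for $x\sim\mu$ with probability at least $\rho/T$. When it is, Lemma 3.3 and Markov's inequality show that the errors of $B$ sum to at most $\gamma$ with probability at least $1/2$ over its samples from $\mu$. Fix $x$ and these samples by averaging. ∎

## 4 Protocols from Plain Public-Key Encryption

We next give two single-server protocols. Both deliver a randomized response of $f(x)$ with parameter $\varepsilon_0$. After debiasing, their expected error is at most $\sqrt n\,e^{\varepsilon_0/2}/(e^{\varepsilon_0}-1)$, just as without pan-privacy.

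### 4.1 Counting with Nearly Linear Memory

Let $\mathsf E$ be a PKE scheme for strings that adds exactly $\ell$ bits to its input. Any PKE scheme gives one: encrypt a seed, and mask the message with a pseudorandom pad. Call $\mathsf E$ *exponentially secure* if, for some $a>0$, its decryption error and the advantage of circuits of size $2^{a\ell}$ are at most $2^{-a\ell}$. The protocol uses layered encryption, as in [Cha81], in place of the rerandomization in [FMRT25].

> **Algorithm 1: CountNonZero, client algorithm**
> 1. Set $s_0=0$.
> 2. At time $t$, set $s_t=\mathsf E(s_{t-1})$ if $x_t=0$. Otherwise set $s_t=\mathsf E^t(1)$, with all $t$ layers fresh.
> 3. With probability $\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1}$, send $s_T$. Otherwise send $\mathsf E^T(u)$ for a uniform bit $u$.

**Theorem 4.1.** *Algorithm 1 is $0$-private, and it is $\varepsilon_0$-locally differentially private against an unbounded server. If $T=\lambda^{\Theta(1)}$ and PKE exists, it can be implemented with memory $T^{1+\gamma}$ for any constant $\gamma>0$. With exponentially secure PKE, any memory bound $T\cdot\omega(\log T)$ suffices.*

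*Proof.* Each $s_t$ is a fresh encryption of a string whose length depends only on $t$. Replacing $s_T,s_{T-1},\dots,s_1$ in turn by encryptions of zeros proves pan-privacy.

Given the keys, $s_T$ is distributed exactly as $\mathsf E^T(\mathrm{OR}(x))$. So the message is a post-processing of randomized response, and the server recovers the response by decrypting $T$ times.

The memory is $1+T\ell$. Running the scheme with security parameter a small power of $T$ gives $\ell<T^\gamma/2$. Under exponential security, any $\ell=\omega(\log\lambda)$ suffices. ∎

### 4.2 Arbitrary Statistics

**Theorem 4.2.** *If PKE exists, every efficiently computable $f:\{0,1\}^T\to\{0,1\}$ has a $0$-private protocol in which the server's view is computationally simulatable from the randomized responses of the values $f(x^{(i)})$.*

*Proof.* We use garbled circuits [Yao86] in the manner of [FKN94]. Assuming one-way functions, one can garble a circuit and assign two labels to each input wire. The garbling together with one label per wire reveals the output, and can be simulated from it.

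In its first step, the device garbles the circuit $(x,r)\mapsto f(x)\oplus r$ and stores the garbling and all labels in the clear. At time $t$ it appends an encryption of the label for $x_t$ under the server's key. At the end it draws $r\sim\mathrm{Ber}(1/(1+e^{\varepsilon_0}))$. It sends the garbling, the ciphertexts and the label for $r$.

The intruder sees $x$ only through ciphertexts, so semantic security gives pan-privacy. The server sees one label per wire, so it learns only $f(x)\oplus r$. ∎

## 5 On the Need for Public-Key Encryption

**Theorem 5.1.** *For every constant $\varepsilon\ge0$ there is a constant $C$ such that the following holds. If $f$ has an accurate $\varepsilon$-private protocol on $n$ devices and $\widetilde{\deg}(f)>C\log(2n)$, then PKE exists.*

For constant $\varepsilon>0$, the degree threshold is tight up to a factor $O(\log T)$. A device can store an $(\varepsilon/T)$-randomized response of every bit. The server evaluates a multilinear $1/4$-approximation of $f$ on the debiased bits. The variance is $T^{O(\widetilde{\deg}(f))}$, so that many devices suffice without cryptography.

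The public key will be a checkpoint from Theorem 3.1. This checkpoint is rare and is chosen using the secret key, so we first show that the choice does not harm privacy.

**Lemma 5.2.** *Perform polynomially many runs of an $\varepsilon$-private keyed process, each with a fresh setup and an independent stream from a distribution $U$. Choose one checkpoint of one run by an arbitrary rule, which may read the keys. Let $Y,Y'$ be efficiently samplable distributions on streams. Then fresh continuations of the chosen checkpoint on $Y$ and on $Y'$, each given with $(p,j)$, are computationally $\varepsilon$-indistinguishable.*

*Proof.* Fix an efficient $A$ and an inverse polynomial $\zeta$. For $\omega=(p,j,s_j)$, let $\alpha(\omega)$ and $\alpha'(\omega)$ be the probabilities that $A$ accepts the two continuations. Put $g(\omega)=\alpha(\omega)-e^\varepsilon\alpha'(\omega)$, and call $\omega$ *bad* if $g(\omega)>\zeta$. Anyone can estimate $g(\omega)$, since transitions do not use $k$.

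Fix $j$, and let $\pi$ be the probability that a single run is bad at time $j$. Define an adversary $A'$ on views. It estimates $g(\omega)$ to within $\zeta/4$, with negligible failure probability. If the estimate exceeds $\zeta/2$, it runs $A$ on the view from time $j$ onward. Otherwise it rejects.

Compare a prefix from $U$ followed by a suffix from $Y$ with a prefix from $U$ followed by a suffix from $Y'$. Privacy gives
$$\mathrm{negl}(\lambda)\ge\mathbb E\big[g(\omega)\,\mathbf 1\{\text{estimate}>\zeta/2\}\big]\ge\zeta\pi-\mathrm{negl}(\lambda).$$
So $\pi$ is negligible, even for the worst $j$. By a union bound, no checkpoint of any run is bad, except with negligible probability. The chosen checkpoint therefore has $\mathbb E\,g\le\zeta+\mathrm{negl}(\lambda)$. This holds for every inverse polynomial $\zeta$, and with $Y,Y'$ exchanged. ∎

*Proof of Theorem 5.1.* Choose constants $\beta\in(\tanh(\varepsilon/2),1)$ and $\gamma\in(0,1/5)$ with $(1-5\gamma)^2>\beta$. For large enough $C$, Fact 2.7 and Lemma 2.5 show that the device process satisfies Theorem 3.1 with $\eta=1/(15n)$. Let $x$ and $B$ be as in that theorem.

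Key generation runs the checkpoint search, publishes $(p,j,s_j)$ and keeps $k$. An encryption of $1$ is a continuation on $x$. An encryption of $0$ is a continuation on a uniform stream. Decryption runs $B$, and fails with probability at most $2\gamma+\mathrm{negl}(\lambda)$.

By Lemma 5.2, every efficient adversary has advantage at most $\tanh(\varepsilon/2)+\mathrm{negl}(\lambda)<\beta$. Fact 2.9 applies with $\alpha=1-5\gamma$. ∎

The proof also gives an unconditional limit on collusion.

**Corollary 5.3.** *Under the degree condition of Theorem 5.1, no accurate protocol is $\varepsilon$-private against an intruder who also holds the output of $\mathsf{Init}$.*

*Proof.* Otherwise Lemma 5.2 applies with $k$ included in $p$. Then $B$ is itself an adversary, with advantage at least $1-5\gamma>\beta$. ∎

## 6 On the Need for Lossy Encryption

The *sensitivity* of a Boolean function $f$ is the maximum, over inputs, of the number of single-bit changes that change $f$. It equals $T$ for OR, and is at least $T/2$ for every nonconstant symmetric function. The following theorem thus covers CountNonZero and histograms of event counts.

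**Theorem 6.1.** *There is an absolute constant $c>0$ such that the following holds for every constant $\varepsilon\ge0$. Let $f$ have sensitivity $\sigma\ge\lambda^{\Omega(1)}$. If $f$ has an accurate $\varepsilon$-private protocol on $n$ devices with memory*
$$S\le c\,\frac{\sigma\log\sigma}{\log^6(2n)},$$
*then lossy encryption exists.*

The proof uses the protocol and the adversary only as black boxes, so the separations of [GKM+00, BDV17] apply to CountNonZero as stated in the introduction.

### 6.1 A Short State Forgets

**Proposition 6.2.** *Consider a keyed process of length $m=\lambda^{\Theta(1)}$. Let $t$ be uniform in $[m]$ and let $\beta\ge1/\mathrm{polylog}(\lambda)$. Suppose that:*

1. *Some test accepts with probability at least $\beta$ higher on $e_t$ than on $0^m$.*
2. *For some constant $C$, no efficient adversary distinguishes $(p,t,s_{t-1},s_t)$ on $e_t$ from the same tuple on $0^m$ with advantage above $C/\sqrt m$.*
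3. *The last state has $S\le\beta^2m\log m/4000$ bits.*

*Then lossy encryption exists.*

*Proof.* Let $N=\lceil m^{1/4}\rceil$, and consider the following scheme. Publishing $N$ successors rather than one is what gains the factor $\log m$.

> **Algorithm 2: A weak two-mode scheme**
>
> **Keys.** Let $b=1$ in injective mode and $b=0$ in lossy mode. Sample a setup and a uniform $t$, and run on zeros to reach $s_{t-1}$. Draw independent $u_1,\dots,u_N\sim\mathsf{State}_t(b;p,s_{t-1})$. Publish $(p,t,s_{t-1},u_1,\dots,u_N)$ and keep $k$.
>
> **Encrypt 0.** Run on zeros from $s_{t-1}$ at time $t-1$, and output the last state.
>
> **Encrypt 1.** Run on zeros from a uniformly chosen $u_i$ at time $t$, and output the last state.
>
> **Decrypt.** Apply the test.

*Decryption.* In injective mode, the two ciphertexts are distributed, jointly with the setup, as the last states on $0^m$ and on $e_t$. So the test has gap at least $\beta$.

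*Key advantage.* Anyone can sample successors of $s_{t-1}$. A hybrid argument over the $u_i$ bounds the key advantage by $NC/\sqrt m=\lambda^{-\Omega(1)}$.

*Leakage.* On the zero stream, the states form a Markov chain given $p$. Measuring information in nats,
$$\sum_{t=1}^mI(s_t;s_m\mid p,s_{t-1})=\sum_{t=1}^m\big(H(s_m\mid p,s_{t-1})-H(s_m\mid p,s_t)\big)\le S\ln2.\tag{5}$$

We now use a soft-covering argument in the style of [HV93]. Fix $(p,t,s_{t-1})$, and let $I$ be the mutual information between $s_t$ and $s_m$ under this conditioning. Put
$$r(u,y)=\frac{\Pr[s_m=y\mid s_t=u]}{\Pr[s_m=y]}.$$
Let $u,u_1,\dots,u_N$ and $y$ be independent draws from the marginals of $s_t$ and $s_m$ respectively. Averaged over the list, the distance between the two ciphertext distributions is
$$\tfrac12\,\mathbb E\Big|\tfrac1N\sum_ir(u_i,y)-1\Big|.$$

Split $r=r'+r''$, where $r'=r\,\mathbf 1\{r\le\sqrt N\}$. For every $y$ we have $\mathbb E_u\,r(u,y)=1$, so we may center each part at its mean over $u$. Since $\mathbb E\,r'^2\le\sqrt N$, the first part contributes at most $\frac12N^{-1/4}$. The second contributes at most $\mathbb E\,r''$.

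To bound this, write $I=\mathbb E[r\ln r-r+1]$. The integrand is nonnegative, and it is at least $r\ln(N)/4$ when $r>\sqrt N\ge e^2$. Hence $\mathbb E\,r''\le4I/\ln N$. Averaging with (5), the leakage is at most
$$\frac{16S}{m\log m}+m^{-1/16}\le\frac{\beta^2}{240}.$$

Lemma B.1 amplifies a scheme with these three parameters to lossy encryption. ∎

Condition 2 follows from privacy, because a constant privacy budget cannot be spent at every step.

**Lemma 6.3.** *If the views of a keyed process on $0^m$ and $1^m$ are computationally $\varepsilon$-indistinguishable, then condition 2 holds with $C=4e^{2\varepsilon}$.*

*Proof.* Fix an efficient $A$. Let $\delta_t$ be the difference between its acceptance probabilities on a $1$-successor and on a $0$-successor of $s_{t-1}$. This is a function of $(p,s_{t-1})$. Write $\mathbb E_0,\mathbb E_1$ for expectations on the two streams. It suffices to show $\mathbb E_0\sum_t|\delta_t|\le4e^{2\varepsilon}\sqrt m$.

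Given a view, estimate each $\delta_t$ from $m$ fresh successors of each kind, so that $\mathbb E|\hat\delta_t-\delta_t|\le1/\sqrt m$. Draw one more $0$-successor $s'_t$, and define the efficient statistics
$$\Delta=\sum_t|\hat\delta_t|,\qquad Z=\sum_t\mathrm{sgn}(\hat\delta_t)\big(A(p,t,s_{t-1},s_t)-A(p,t,s_{t-1},s'_t)\big).$$

On $0^m$, the terms of $Z$ are martingale differences bounded by $1$, so $\mathbb E_0|Z|\le\sqrt m$. On $1^m$,
$$\mathbb E_1Z=\mathbb E_1\sum_t\mathrm{sgn}(\hat\delta_t)\,\delta_t\ge\mathbb E_1\Delta-\sqrt m.$$
Privacy applied to $|Z|$ gives $\mathbb E_1\Delta\le(e^\varepsilon+1)\sqrt m+\mathrm{negl}(\lambda)$. Privacy applied to $\Delta$ then gives
$$\mathbb E_0\sum_t|\delta_t|\le\mathbb E_0\Delta+\sqrt m\le(e^{2\varepsilon}+e^\varepsilon+1)\sqrt m+\mathrm{negl}(\lambda).\qquad∎$$

### 6.2 Protocols with Many Devices

Lemma 2.5 alone gives a gap of $1/(15n)$, which is too small when $n$ is large. We use Theorem 3.1 to find a block of time in which the gap is $\Omega(1/\log^2(2n))$.

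*Proof of Theorem 6.1.* Let $w=\lceil C'\log^2(2n)\rceil$ for a large absolute constant $C'$, and let $m=\lfloor\sigma/w\rfloor$.

Take a most sensitive input of $f$. Keep $wm$ of its sensitive coordinates and fix the rest, merging each fixed step into the next free step or into $\mathsf{Out}$. This preserves accuracy, privacy and memory. After flipping input bits and possibly complementing $f$, we may assume $T=wm$, $f(0^T)=0$ and $f(e_t)=1$ for all $t$.

*Blocks.* Group the steps of the device process into $w$ blocks of length $m$. The *block process* takes one step per block. On input $0$ it runs the block on $0^m$, and on input $1$ it runs the block on $e_t$ for a uniform $t\in[m]$.

Let $\varphi(y)$ be the expected value of $f$ on the stream generated from $y\in\{0,1\}^w$. By Fact 2.8, $\widetilde{\deg}(\varphi)=\Omega(\sqrt w)$. Apply Lemma 2.5 to the streams generated from the two distributions of Fact 2.7. For large $C'$, the block process then satisfies Theorem 3.1 with $\gamma=1/8$ and $\eta=1/(15n)$. Let $x\in\{0,1\}^w$ and $B$ be as in that theorem.

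*A single block.* Define a new keyed process of length $m$. Its setup runs the checkpoint search on the block process, obtaining a checkpoint after some block $j$. It picks $l$ uniformly from $\{j+1,\dots,w\}$ and continues on uniform block inputs to the end of block $l-1$. The state reached is the new initial state. The public data is $(p,l)$. The key consists of $k$, $j$ and the block states so far. The transitions are those of block $l$.

The new test extends its input by running the later blocks on $x_{l+1},\dots,x_w$. It applies $B$ to the block states from $j$ to $w$, and flips the answer if $x_l=0$.

*Condition 1.* Fix the checkpoint. Let $H_l$ be the probability that $B$ accepts when blocks $j+1,\dots,l$ have uniform inputs and the later blocks follow $x$. Except with negligible probability over the search, $H_j-H_w\ge1/2$. For a given $l$, the gap of the new test is $2(H_{l-1}-H_l)$. Its average over $l$ is thus at least $1/w$, so condition 1 holds with $\beta=1/(2w)$.

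*Condition 2.* Think of every run in the search as having been carried to the end on uniform block inputs. The new initial state is then a checkpoint chosen from polynomially many runs of the device process. Lemma 5.2, with $Y=0^T$ and $Y'=1^T$, gives the hypothesis of Lemma 6.3.

*Condition 3.* Since $w\le\mathrm{polylog}(\lambda)$,
$$\frac{\beta^2m\log m}{4000}=\Omega\Big(\frac{\sigma\log\sigma}{w^3}\Big).$$
This is at least $S$ when $c$ is small enough. Proposition 6.2 completes the proof. ∎

### 6.3 Rerandomization and Short Messages

Following [FMRT25], call a PKE scheme *computationally rerandomizable* if it has an efficient, public, plaintext-preserving map $\mathsf R$ with the following property. For $t\le\mathrm{poly}(\lambda)$, let $z=\mathsf R^t(\mathsf{Enc}(0))$ and $z'=\mathsf R^t(\mathsf{Enc}(1))$. Then $(z,\mathsf R(z))$ and $(z,\mathsf R(z'))$ are computationally indistinguishable given the public key.

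**Corollary 6.4.** *Suppose that for some $m=\lambda^{\Theta(1)}$, the ciphertexts of such a scheme fit in $m\log m/16000$ bits after $m$ rerandomizations. Then lossy encryption exists. In particular, this holds if the ciphertext length is a fixed polynomial in $\lambda$.*

*Proof.* Let $s_0=\mathsf{Enc}(0)$. On input $0$ set $s_t=\mathsf R(s_{t-1})$, and on input $1$ draw a fresh $s_t=\mathsf R^t(\mathsf{Enc}(1))$. Decryption gives condition 1 of Proposition 6.2 with $\beta=1/2$. Rerandomizability gives condition 2. ∎

When few devices suffice for accuracy, a short message is enough.

**Corollary 6.5.** *Let $T=\lambda^{\Theta(1)}$ and $n\le\mathrm{polylog}(\lambda)$. An accurate $\varepsilon$-private protocol for CountNonZero with messages of at most $T\log T/(10^6n^2)$ bits implies lossy encryption, whatever its memory.*

*Proof.* In the device process, replace the last state by the message. Lemma 2.5, with $\nu_0=0^T$ and $\nu_1$ a uniformly random $e_t$, gives condition 1 with $\beta=1/(15n)$. Lemma 6.3 gives condition 2, and the length bound gives condition 3. ∎

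## 7 Conclusions

For statistics of superlogarithmic approximate degree, local pan-privacy is equivalent to public-key encryption. Counting with memory well below the stream length requires lossy encryption, which plain public-key encryption cannot supply in a black-box way.

Two questions remain. First, our memory bound is essentially tight for a constant number of devices, but loses a factor $\log^6 n$ in general. We do not know the right dependence on $n$. Second, for small memory, lossy encryption is necessary, and encryption with statistical rerandomization and fixed-length ciphertexts is sufficient. We do not know whether lossy encryption alone suffices.

## A On Learning a Calibrated Classifier

*Proof of Lemma 3.2.* We alternately split and merge labels, as in boosting by branching programs [MM02]. For a classifier $h$, let $\Phi(h)=\mathbb E[a_h(h(s))^2]\in[0,1]$. We abbreviate $a_h(h(s))$ to $a_h$. If the label of $h$ is a function of the label of $g$, then $\Phi(g)-\Phi(h)=\mathbb E(a_g-a_h)^2$.

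Let $R$ be an integer and let $h_0$ be constant. For $i=1,\dots,R$, do the following.

*Split.* Draw $y_i\sim\mu$. Let $v(s)$ be the test's answer after one fresh continuation of $s$ on $y_i$, so that its mean is $W^{y_i}_t(s)$. Put $g(s)=(h_{i-1}(s),v(s))$. Then
$$\theta_i:=\mathbb E[(b-a_{h_{i-1}})W^{y_i}_t(s)]=\mathbb E[(b-a_{h_{i-1}})v]=\mathbb E[(a_g-a_{h_{i-1}})v].$$
By Cauchy–Schwarz, $\Phi(g)-\Phi(h_{i-1})\ge\theta_i^2$.

*Merge.* From $R^2$ fresh samples of $(b,g(s))$, estimate $a_g$ on each label by its empirical mean, using $0$ for unseen labels. Let $h_i(s)$ be the estimate at $g(s)$, rounded to the nearest multiple of $1/R$. So $h_i$ has $J=2R+1$ labels, and $g$ has at most $2J$.

A label of probability $\pi$ that is seen $M$ times has mean squared error at most $2/(M+1)$, and $\mathbb E[1/(M+1)]\le1/(R^2\pi)$. The total mean squared error is therefore at most $4J/R^2\le12/R$ before rounding, and at most $25/R$ after it. Since $a_{h_i}$ is the best predictor of $a_g$ from $h_i$, the expected loss $\Phi(g)-\Phi(h_i)$ is at most $25/R$.

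Summing over the rounds gives $\sum_i\mathbb E\,\theta_i^2\le26$. Each $y_i$ is independent of $h_{i-1}$. So $h=h_{i-1}$, for a uniform $i\in[R]$, satisfies property 2 with bound $26/R$. Evaluating it takes at most $R$ continuations and table lookups.

For property 1, let $\tilde h$ output a uniform label with probability $\zeta=1/R$, and $h(s)$ otherwise. If label $c$ has probability $\pi_c$ under $h$, then
$$|a_{\tilde h}(c)-a_h(c)|\le\frac{\zeta/J}{(1-\zeta)\pi_c+\zeta/J}.$$
Hence $\mathbb E|a_{\tilde h}-a_h|\le2\zeta+\zeta$. So $\tilde h$ satisfies property 2 with bound $52/R+18/R^2$. Take $R=\lceil70/\xi^2\rceil$. ∎

## B On Amplifying Weak Lossy Encryption

**Lemma B.1.** *Let $\beta\ge1/\mathrm{polylog}(\lambda)$. Suppose a two-mode scheme has leakage at most $\beta^2/240$ and key advantage $\lambda^{-\Omega(1)}$, and that in injective mode*
$$\Pr[\mathsf{Dec}(\mathsf{Enc}(1))=1]-\Pr[\mathsf{Dec}(\mathsf{Enc}(0))=1]\ge\beta.$$
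*Then lossy encryption exists.*

*Proof.* Steps 1 and 2 follow the polarization method of [SV03]. In them, every copy of the scheme has its own independent key, and all keys have the same mode. Step 3 adapts a reduction for oblivious transfer from [DKS99].

*Step 1: constant parameters.* Encrypt $b$ as $(u\oplus b,\mathsf{Enc}(u))$ for a uniform bit $u$. The leakage is unchanged, and the error is at most $(1-\beta)/2$ for both plaintexts. Repeat an odd number of times between $8/\beta^2$ and $10/\beta^2$, and decode by majority. By Hoeffding's inequality the error is at most $e^{-4}<1/24$. The leakage is at most $1/24$.

*Step 2: negligible error and leakage.* Suppose both are at most $\delta$. Encrypting two XOR-shares of the plaintext multiplies the two total variation distances. This gives error at most $2\delta$ and leakage at most $\delta^2$. Three copies with majority decoding then have error at most $12\delta^2$ and leakage at most $3\delta^2$.

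The quantity $12\delta$ starts at $1/2$ and is squared in each round. After $\lceil2\log\log\lambda\rceil$ rounds, both parameters are negligible. We have used $\mathrm{polylog}(\lambda)$ keys, so the key advantage is still $o(1)$.

*Step 3: negligible key advantage.* Choose $c\in\{0,1\}^\lambda$ uniformly, with odd parity in injective mode and even parity in lossy mode. For each $i$, publish a pair of keys $(K_{i,0},K_{i,1})$ from Step 2, where $K_{i,c_i}$ is injective and the other is lossy. To encrypt $b$, choose a uniform $r\in\{0,1\}^\lambda$ of even parity. Encrypt $r_i$ under $K_{i,0}$ and $r_i\oplus b$ under $K_{i,1}$.

The injective keys carry the string $r\oplus bc$. If $c$ has odd parity, this string has parity $b$, which gives decryption. If $c$ has even parity, its distribution does not depend on $b$. The plaintexts under the lossy keys can be replaced by $0$ at negligible expected statistical cost, so the leakage is negligible.

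Finally, no efficient adversary predicts a uniform $c_i$ from its pair of keys with probability above $3/4$. By Yao's XOR lemma [GNW95], the parity of $\lambda$ independent such bits can be predicted only with negligible advantage. This parity is the mode. ∎
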